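# Dimension-Free Approximation of Variational Quantum Models with Random Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier Features (RFF) replace a variational quantum circuit (VQC) by a short Fourier series. Existing guarantees for a given circuit either grow quickly with the input dimension or assume that its Fourier coefficients are concentrated. We show that on Gaussian data one quantity governs the number of features: the largest variance $K$ of a phase $\omega\cdot x$ in the spectrum. In the worst case, the number of features needed for mean square error $\varepsilon^2$ is $(1/\varepsilon)^{\tilde\Theta(K+\ln(1/\varepsilon))}$. The upper bound holds for all encoding Hamiltonians and all parameter values. It does not depend on the input dimension, the number of qubits, the depth or the size of the spectrum. It is attained by an explicit sampling strategy, which combines gradients of the circuit taken at the leaves of a branching random walk. We also obtain dimension-free bounds for every data distribution satisfying a Poincaré inequality.

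## Introduction

A VQC with Hamiltonian encoding computes a Fourier series in its input [2], usually with exponentially many frequencies. Landman, Thabet, Dalyac, Mhiri and Kashefi [1] proposed to approximate it with Random Fourier Features [3], and asked how many sampled frequencies are enough. They observed that the spread of the frequencies seems to matter more than their number. They also expected that complex encoding Hamiltonians, or a large input dimension, would make circuits harder to approximate.

Their bounds compare RFF with ridge regression over the whole spectrum, so they do not control the distance to an arbitrary circuit. Later work showed that RFF succeeds when the sampling distribution is concentrated and aligned with the coefficients of the model [4, 5]. Two questions remained. When does a quantum circuit have a short Fourier approximation at all? How can its frequencies be found without computing an exponentially large Fourier transform?

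We answer both in terms of the *phase variance* $K$, the largest variance of $\omega\cdot x$ over the spectrum. On Gaussian data, the number of features needed for the worst circuit is

$$D=(1/\varepsilon)^{\tilde\Theta(K+\ln(1/\varepsilon))},\tag{1}$$

where $\tilde\Theta$ hides powers of the logarithm of its argument. The frequencies can be sampled with $\mathrm{poly}(d,D)$ runs of the circuit, where $d$ is the input dimension, and no Hamiltonian has to be diagonalized. At fixed $K$, therefore, neither complex Hamiltonians nor a large dimension protect a trained model from approximation.

Smoothness alone does not give this conclusion: it leads to $d^{O(K+\ln(1/\varepsilon))}$ features. We remove the dimension by a quantum information argument, which shows that the gradient of a circuit typically stays close to a dimension-free number of vectors.

Section I defines the phase variance. Section II shows why the frequencies must depend on the trained model. Section III gives the sampling strategy, the theorems and their limitations. All proofs are in the appendices.

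## I. Phase Variance of Variational Quantum Circuits

### A. Definitions

A quantum model on $\mathbb R^d$ is a function

$$f(x)=\langle 0|U(x)^\dagger O\,U(x)|0\rangle,\qquad U(x)=\cdots W_2e^{-i(v_2\cdot x)H_2}W_1e^{-i(v_1\cdot x)H_1}W_0,\tag{2}$$

with finitely many gates and $\|O\|\le1$. The unitaries $W_t$ contain the trained parameters and are arbitrary. So are the Hamiltonians $H_t$ and the vectors $v_t$. The setting of [1] is the case where each $v_t$ is a coordinate vector. The spectrum is

$$\Omega=\Big\{\sum_t(\lambda_t-\lambda_t')v_t:\ \lambda_t,\lambda_t'\text{ eigenvalues of }H_t\Big\}.$$

The data are $x=x_0+S\tilde x$, with $S$ invertible. The law $\mu$ of $\tilde x$ is of one of three increasingly general types.

- **(G)** $\mu$ is standard Gaussian.
- **(L)** $\mu$ is the image of a standard Gaussian under a 1-Lipschitz map. After scaling, this covers uniform distributions on boxes and strongly log-concave distributions [26].
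- **(P)** $\mu$ satisfies the Poincaré inequality $\mathrm{Var}\,F\le\mathbb E\|\nabla F\|^2$.

The model has *phase variance at most $K$* if

$$\|S^T\omega\|^2\le K\quad\text{for all }\omega\in\Omega.$$

For Gaussian data the left side equals $\mathrm{Var}(\omega\cdot x)$. An affine change of variables preserves both the form (2) and the length of a Fourier series. Unless stated otherwise, we therefore work in standardized coordinates, where $x_0=0$ and $S=I$.

Throughout, $K\ge1$, $0<\varepsilon\le1/20$, and

$$k=\lceil K+\ln(1/\varepsilon)\rceil .$$

We write $\|\cdot\|_2$ for the $L^2$ norm. The letters $C$, $c_0$ and all implied constants are absolute.

### B. Large spectra can have small phase variance

*Rescaled data.* With $L$ Pauli gates per coordinate, $|\Omega|=(2L+1)^d$ and the phase variance is at most $dL^2\|S\|^2$. Isotropic Gaussian data scaled to unit mean square length thus give $K=L^2$ in every dimension. Shrinking the data is a standard way to make quantum models generalize [9].

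*Few excitations.* Consider a layer $\exp(-i\sum_jx_jG_j)$ with commuting generators, whose joint eigenvalue vectors $\lambda$ have norm at most $R$. The hyperplanes $\lambda^\perp$ cut $\mathbb R^d$ into finitely many cells $\mathcal C_t$. For a standard Gaussian $z$, put $v_t=\mathbb E[z\mathbf 1_{\mathcal C_t}(z)]$. Let $H_t$ act on the eigenspace $\lambda$ as $\sqrt{\pi/2}\,\|\lambda\|$ times the sign of $z\cdot\lambda$ on $\mathcal C_t$.

Since $\lambda=\sqrt{\pi/2}\,\|\lambda\|\,\mathbb E[z\,\mathrm{sign}(z\cdot\lambda)]$, the layer equals $\prod_te^{-i(v_t\cdot x)H_t}$. Also $\|\sum_t\pm v_t\|\le\mathbb E|z_1|=\sqrt{2/\pi}$. Hence $L$ such layers have phase variance at most $4L^2R^2$. This covers circuits of fixed Hamming weight $q$, where $R^2=q$, and phase oracles $\mathrm{diag}(e^{-ix_j})$, where $R=1$. In both cases the features keep unit variance and their number is unrestricted.

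## II. Random Fourier Features Must Depend on the Model

A Fourier model with $D$ frequencies is

$$f_{\mathbf w}(x)=\sum_{i=1}^Da_i\cos(\omega_i\cdot x)+b_i\sin(\omega_i\cdot x),\qquad \mathbf w=(a_i,b_i)_i .$$

In the RFF method the $\omega_i$ are independent samples and $\mathbf w$ is fitted by linear regression. The Distinct, Tree and Grid strategies of [1] choose the sampling distribution from the architecture alone. A dimension count in the style of Barron [10] shows that no such strategy can be dimension-free (Appendix D).

**Proposition 1.** *Let $30\le K\le d$ and $x\sim N(0,(K/d)I)$, and encode each coordinate by one Pauli gate on its own qubit. Take any random linear space of functions of dimension at most $\frac14(d/K)^{K/5}$. For some choice of the trainable blocks, the expected squared distance from the model to this space is at least $1/4$.*

## III. An RFF Method with a Dimension-Free Number of Samples

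### A. Related Work

Schreiber, Eisert and Meyer [6] build a classical surrogate from runs of the circuit by recovering its whole Fourier series. Sweke et al. [4] and Sahebi et al. [5] give conditions under which RFF suffices. The latter stress that a suitable sampling distribution may be exponentially hard to obtain. Tensor cross interpolation [8] is efficient when the coefficient tensor has small bond dimension. We make no assumption on the coefficients. Some restriction on the model is still to be expected, since efficient surrogates for all circuits would contradict complexity assumptions [7].

The closest structural results concern the Boolean cube. There, bounded low-degree functions are close to juntas [11], and Bohnenblust–Hille inequalities give sparse approximations of quantum query algorithms [12, 13]. That sparsity is in a fixed monomial basis, where it fails in our setting even for $\cos(\sum_jx_j/\sqrt d)$.

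Our proofs borrow the following ideas.

- Halving the degree and applying hypercontractivity is the scheme behind the polynomial Bohnenblust–Hille bounds of Pellegrino and Teixeira [14] and Ivanisvili [15]. We adapt it to a non-orthogonal dictionary.
- The pretty good measurement loses at most a factor two in error [16, 17]. It has been used to recover many quantities at once [18–20].
- Bounding mutual information through the log-Sobolev inequality appears in [21].
- Gradients of low complexity were introduced in large deviation theory [22].
- Gradient-based distributions for random features were proposed in [23].
- Our lower bound uses the Forrelation circuit [24].

### B. RFF with Gradient sampling

A *gradient estimate with bias $\delta$* at $y$ is a random vector $X$ with $\|X\|\le\sqrt{2K}$ and $\|\mathbb EX-\nabla f(y)\|\le\delta$. Appendix A shows that $\|\nabla^jf\|\le(2K)^{j/2}$. Finite differences followed by projection onto a ball therefore give such an estimate from $\mathrm{poly}(d,K,1/\delta)$ runs of the circuit.

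For fixed $n$, the procedure $\mathrm{Branch}_n(a,y)$ returns a list of $a$ vectors. Every call uses fresh randomness, including standard Gaussian vectors $z,z'$.

- If $a=1$, return a gradient estimate at $y+z/\sqrt n$.
- Otherwise put $b=\lfloor a/2\rfloor$ and $c=a-b$. Concatenate $\mathrm{Branch}_n(b,\,y+\sqrt{c/n}\,z)$ and $\mathrm{Branch}_n(c,\,y+\sqrt{b/n}\,z')$.

In $\mathrm{Branch}_n(n,0)$ every evaluation point is standard Gaussian, and nearby leaves are strongly correlated.

> **Algorithm 1: RFF with Gradient Sampling**
>
> **Require:** runs of a quantum model $f$, and $K,\varepsilon,D$.
> **Ensure:** a Fourier model $f_{\mathbf w}$.
>
> 1. Draw $n$ uniformly from $\{0,\dots,12k\}$.
> 2. If $n\ge1$, obtain $(X_1,\dots,X_n)$ from $\mathrm{Branch}_n(n,0)$.
> 3. Form $Y=\sum_is_iX_i$ with independent uniform signs $s_i$.
> 4. Set $\omega=\xi Y/\|Y\|$ with $\xi$ standard Cauchy, or $\omega=0$ if $Y=0$.
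> 5. Repeat steps 1–4 to obtain $D$ frequencies, and fit $\mathbf w$ by least squares.

As with Grid sampling, the frequencies need not belong to $\Omega$.

### C. Number of Samples and Approximation Error

#### 1. Gaussian data

The main theorem is proved in Appendices A–C.

**Theorem 1.** *Let $f$ be any quantum model with phase variance at most $K$ on data of type (G). Draw $D$ frequencies by Algorithm 1, with bias at most $\varepsilon e^{-C\ln^2k}$. If*

$$\ln D\ \ge\ C\,k\ln^2k\,\big(\ln^2k+\ln(1/\varepsilon)\big),$$

*then*

$$\mathbb E\,\min_{\mathbf w}\big(\|f-f_{\mathbf w}\|_2^2+\|\mathbf w\|^2\big)\le\varepsilon^2 .$$

The bound on $\mathbf w$ makes the last step efficient. With probability at least $0.9$, some $\mathbf w$ in the unit ball has squared error at most $10\varepsilon^2$. The feature vector has norm $\sqrt D$. The usual generalization bound for least squares on the unit ball then gives squared error $11\varepsilon^2$, with high probability, from $\mathrm{poly}(D)$ single-shot labels. The total cost is $\mathrm{poly}(d,D)$.

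The proof has three stages.

1. One measurement on a few copies of the circuit's intermediate states estimates the whole gradient, while revealing few bits about $x$. The gradient is therefore usually close to a small finite set.
2. This forces the Hermite coefficient tensors of $f$ to have low approximate rank.
3. Low rank lets us write these tensors as weighted averages of the products $X_1\otimes\cdots\otimes X_n$ sampled by the algorithm.

#### 2. Optimality

**Theorem 2.** *Whenever $k\ge C$, there is a quantum model with scaled Pauli encoding and phase variance at most $K$, on data of type (G), for which every Fourier model with $\|f-f_{\mathbf w}\|_2\le\varepsilon$ satisfies*

$$\ln D\ \ge\ c_0\,\frac{k\ln(1/\varepsilon)}{\ln k}.$$

The frequencies and weights are unrestricted here. The proof is in Appendix D. Theorems 1 and 2 together give Eq. (1).

At fixed accuracy they place the threshold for polynomial size near $K=\ln d$. Every model with $K=O(\ln d/(\ln\ln d)^4)$ has a surrogate constructible in time $\mathrm{poly}(d)$, although architecture-based sampling can require $d^{\Omega(K)}$ features. When $K/(\ln d\,\ln\ln d)\to\infty$, some models have no Fourier surrogate of polynomial size.

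#### 3. Other data distributions

**Theorem 3.** *Every quantum model with phase variance at most $K$ is within $\varepsilon$ in $L^2(\mu)$ of a Fourier model with $D$ frequencies, where*

$$\ln D\le k^{C}\ \text{ for type (L)},\qquad \ln D\le\big(2^K\ln(1/\varepsilon)\big)^C\ \text{ for type (P)}.$$

The proof, in Appendix E, expands the model into circuits with weak encoding.

### D. Limitations

Algorithm 1 runs the trained circuit, so it removes the quantum computer from inference but not from training. Its guarantee is in mean square. Theorem 3 is an existence statement, and we do not claim that its exponents are optimal. For Pauli encoding of unit-variance features, $K=dL^2$ and our bounds do not improve on $|\Omega|$. We have neither optimized constants nor tested the method numerically.

Some assumption on the data is necessary. Let $d=2n$ with $n$ a power of two, and let $x=\pi(e_i+e_{n+j})$ with $i,j$ uniform in $\{1,\dots,n\}$. One Pauli gate per coordinate reads $(i,j)$ exactly, while $\mathrm{Var}(\omega\cdot x)\le4\pi^2$. The model can therefore be a Hadamard matrix in $(i,j)$. A Fourier model has rank at most $2D$, which forces $D\ge(1-\varepsilon^2)d/4$.

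The circuit structure is also necessary. The bounded function $\cos\|x\|$ has Fourier transform supported in the unit ball, by the Paley–Wiener theorem. For Gaussian $x$ and $d\to\infty$, however, $\|x\|$ keeps fluctuations of order one and becomes independent of any fixed number of linear forms. This function has no dimension-free Fourier approximation.

## IV. Conclusion

On Gaussian data, the phase variance determines the worst-case number of Fourier features needed for a quantum model, up to logarithmic factors in the exponent. Gradient sampling attains this number. To resist polynomial-size approximation at fixed accuracy, a model needs phase variance at least roughly logarithmic in the problem size, whatever its Hamiltonians. It remains open whether Eq. (1) holds for all log-concave data, and what replaces $K$ for nonlinear encodings.

## References

[1] J. Landman, S. Thabet, C. Dalyac, H. Mhiri, E. Kashefi, Classically approximating variational quantum machine learning with random Fourier features, arXiv:2210.13200.

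[2] M. Schuld, R. Sweke, J. J. Meyer, Phys. Rev. A 103, 032430 (2021).

[3] A. Rahimi, B. Recht, Random features for large-scale kernel machines, NIPS 2007.

[4] R. Sweke et al., Potential and limitations of random Fourier features for dequantizing quantum machine learning, Quantum 9, 1640 (2025).

[5] M. Sahebi, A. Barthe, Y. Suzuki, Z. Holmes, M. Grossi, On dequantization of supervised quantum machine learning via random Fourier features, arXiv:2505.15902.

[6] F. J. Schreiber, J. Eisert, J. J. Meyer, Classical surrogates for quantum learning models, Phys. Rev. Lett. 131, 100803 (2023).

[7] S. Jerbi et al., Shadows of quantum machine learning, Nat. Commun. 15, 5676 (2024).

[8] S. Shin, R. Sweke, J. Eisert, Learning quantum functions using tensor cross interpolation, arXiv:2611.35116.

[9] A. Canatar et al., Bandwidth enables generalization in quantum kernel models, Trans. Mach. Learn. Res. (2023).

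[10] A. R. Barron, IEEE Trans. Inf. Theory 39, 930 (1993).

[11] I. Dinur, E. Friedgut, G. Kindler, R. O'Donnell, Israel J. Math. 160, 389 (2007).

[12] S. Arunachalam, A. Dutt, F. Escudero Gutiérrez, C. Palazuelos, Learning low-degree quantum objects, arXiv:2405.10933.

[13] F. Escudero Gutiérrez, M. Saucedo, C. Palazuelos, arXiv:2609.05201.

[14] D. M. Pellegrino, E. V. Teixeira, Polynomial growth of complex polynomial Bohnenblust–Hille constants, arXiv:2608.16584.

[15] P. Ivanisvili, Polynomial growth of Bohnenblust–Hille constants on the Hamming cube, arXiv:2609.12427.

[16] H. Barnum, E. Knill, J. Math. Phys. 43, 2097 (2002).

[17] H. K. Mishra, L. Lami, P. Mandayam, M. M. Wilde, Pretty good measurement for bosonic Gaussian ensembles, preprint (2023).

[18] H.-H. Lin, R. de Wolf, Getting almost all the bits from a quantum random access code, preprint (2025).

[19] F. G. Jeronimo, Q. Huang, L. Liu, Dimension-free polylogarithmic quantum shadow tomography, arXiv:2608.06345.

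[20] S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, J. Wright, Pretty good shadow tomography, arXiv:2610.06781.

[21] E. Aras, K.-Y. Lee, A. Pananjady, T. A. Courtade, A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors, ISIT 2019.

[22] S. Chatterjee, A. Dembo, Nonlinear large deviations, Adv. Math. 299, 396 (2016).

[23] K. Pieper, Z. Zhang, G. Zhang, Nonuniform random feature models using derivative information, arXiv:2410.02132.

[24] S. Aaronson, A. Ambainis, Forrelation, STOC 2015.

[25] Yu. Nesterov, Optim. Methods Softw. 9, 141 (1998).

[26] D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer (2014).

[27] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press (1997).

## Appendix A: Definitions and Basic Estimates

Tensors, including arrays of derivatives, carry the Euclidean norm. Circuit operators and the matrix $M$ below carry the operator norm.

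### 1. Gaussian facts

We use four standard results for a standard Gaussian $x$ [26, 27].

- *Covariance identity:* $\mathrm{Cov}(F,G)=\int_0^1\mathbb E[\nabla F(x)\cdot\nabla G(x_\rho)]\,d\rho$, where $x_\rho$ is a $\rho$-correlated copy of $x$.
- *Log-Sobolev inequality:* $\mathbb E|F|^2\ln|F|^2\le2\,\mathbb E\|\nabla F\|^2$ when $\|F\|_2=1$.
- *Hypercontractivity:* $\|p\|_q\le(q-1)^{n/2}\|p\|_2$ for $q\ge2$ and polynomials $p$ of degree at most $n$.
- *Hermite expansion:* with normalized Hermite tensors $\mathrm{He}_n$, one has the orthogonal expansion $F=\sum_n\langle T_n,\mathrm{He}_n\rangle$. Here $T_n=\mathbb E[F\,\mathrm{He}_n]=\mathbb E\nabla^nF/\sqrt{n!}$ and $\sum_n\|T_n\|^2=\|F\|_2^2$. Every tensor $T$ satisfies $\|\langle T,\mathrm{He}_n\rangle\|_2\le\|T\|$. For a unit vector $u$, $\langle u^{\otimes n},\mathrm{He}_n(x)\rangle=\mathrm{he}_n(u\cdot x)$, with $\mathrm{he}_n$ the normalized Hermite polynomial.

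### 2. Chains

A *chain of action at most $\kappa$* is a finite product

$$V(x)=\cdots W_2e^{-iy_2H_2}W_1e^{-iy_1H_1}W_0,\qquad y=Mx,$$

with $\|M\|\le1$, $\|W_t\|\le1$ and $\sum_t\|H_t\|^2\le\kappa$. For unit vectors $u,u'$, we call $\psi=Vu$ a *state* and $g=\mathrm{Re}\langle u',Vu\rangle$ an *amplitude*. Adjoints and consecutive pieces of chains are chains. In an amplitude we may take all $W_t$ unitary, by dilating each with its own ancilla.

Differentiating in $y_t$ inserts $-iH_t$, and $\nabla_x=M^T\nabla_y$. Hence, at every point,

$$\|\nabla^j\psi\|,\ \|\nabla^jg\|\le\kappa^{j/2},\qquad \sum_i\partial_iV^\dagger\partial_iV\preceq\kappa,\qquad\sum_i\partial_iV\,\partial_iV^\dagger\preceq\kappa.\tag{A1}$$

A gate $(y_t,H_t)$ can be split into $q$ gates $(y_t/\sqrt q,H_t/\sqrt q)$ without changing $V$, $M^TM$ or the action. For any $B$, a chain can thus be cut into $B$ consecutive blocks, each of action at most $2\kappa/B$.

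**Lemma 1.** *A model with phase variance at most $K$ is an amplitude of action at most $2K$.*

*Proof.* Discard trivial gates. Shift and rescale each $H_t$, absorbing the scale in $v_t$, so that its extreme eigenvalues are $\pm1$. Then every sum $\sum_t\pm2v_t$ lies in $\Omega$.

In $U^\dagger OU$ each $v_t$ occurs twice. By convexity, the Gram matrix $G$ of this doubled list satisfies $s^TGs\le K$ for all sign vectors $s$. Nesterov's theorem [25], in dual form, says that every $G\succeq0$ admits a diagonal $\Delta\succeq G$ with $\mathrm{tr}\,\Delta\le\frac\pi2\max_ss^TGs$.

Give $M$ the rows $v_t/\sqrt{\Delta_{tt}}$ and use the Hamiltonians $\pm\sqrt{\Delta_{tt}}H_t$. Then $MM^T\preceq I$, and the action is $\mathrm{tr}\,\Delta\le2K$. ∎

The next lemma replaces a short block by its mean, even when the incoming state depends on the same data.

**Lemma 2.** *Let $V$ be a chain of action at most $\beta$, and put $A=V-\mathbb E_\mu V$. Let $\psi$ be a smooth vector-valued function, bounded together with each of its derivatives. Then*

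$$\|A\psi\|_2^2\le\beta\|\psi\|_2^2+4\sqrt\beta\,\|\psi\|_2\|\nabla\psi\|_2\quad\text{for type (L)},$$

$$\|A\psi\|_2\le2\sqrt\beta\sum_{j\ge0}\|\nabla^j\psi\|_2\quad\text{for type (P)}.$$

*Proof.* For (L), composition with a 1-Lipschitz map preserves the first-derivative bounds and does not increase $\|\nabla\psi\|$. We may therefore take $\mu$ Gaussian. Put $\chi=A\psi$, so that $\|\chi\|\le2\|\psi\|$ and $\|\nabla\chi\|\le\sqrt\beta\|\psi\|+2\|\nabla\psi\|$. Since $\mathbb EA=0$, the covariance identity gives

$$\mathbb E\langle\chi,A\psi\rangle=\int_0^1\mathbb E\sum_i\Big[\langle\partial_i\chi(x),\partial_iA(x_\rho)\psi(x)\rangle+\langle\partial_iA(x_\rho)^\dagger\chi(x),\partial_i\psi(x)\rangle\Big]d\rho .$$

By (A1), the sum has modulus at most $\sqrt\beta(\|\nabla\chi\|\|\psi\|+\|\chi\|\|\nabla\psi\|)$. Cauchy–Schwarz gives the first claim.

For (P), the Poincaré inequality gives $\|A^\dagger u\|_2\le\sqrt\beta$ for every fixed unit vector $u$. Hence $\|\mathbb E[A\psi]\|\le\sqrt\beta\|\psi\|_2$. A second application gives

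$$\|A\psi\|_2\le\|\mathbb E[A\psi]\|+\|\nabla(A\psi)\|_2\le2\sqrt\beta\|\psi\|_2+\|A\nabla\psi\|_2 .$$

Iterate, with $A\otimes I$ acting on $\nabla^j\psi$. The remainder is at most $2\|\nabla^j\psi\|_2$, which tends to zero whenever the claimed bound is finite. ∎

## Appendix B: Quantum Models Have Few Gradients

**Lemma 3.** *Let $g$ be an amplitude of action at most $\kappa$, with $\kappa\ge2$. Let $x$ be standard Gaussian and $0<\delta<1$. There is a finite set $\Lambda$ in the ball of radius $\sqrt\kappa$ such that*

$$\ln|\Lambda|\le(\kappa/\delta)^C,\qquad\mathbb E\,\mathrm{dist}(\nabla g(x),\Lambda)^2\le\delta^2 .$$

*Proof.* **Step 1: a state that determines the gradient.** Take the $W_t$ unitary, and cut the chain into $B\ge2$ blocks of action at most $\beta=2\kappa/B$. Let $\psi_b(x)$ be the state entering block $b$. Let $\phi_b(x)$ be $u'$ propagated backwards to the exit of that block. For a gate $t$ in block $b$,

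$$\partial g/\partial y_t=\mathrm{Re}\langle V_t'\phi_b,\,-iH_tV_t\psi_b\rangle,$$

where $V_t$ and $V_t'$ are chains of action at most $\beta$. Define

$$J_t=-i(\mathbb EV_t')^\dagger H_t(\mathbb EV_t),\qquad p_t(x)=\mathrm{Re}\langle\phi_b,J_t\psi_b\rangle .$$

By Lemma 2, both $\|(V_t-\mathbb EV_t)\psi_b\|_2^2$ and $\|(V'_t-\mathbb EV'_t)\phi_b\|_2^2$ are at most $5\sqrt{\beta\kappa}$. Summing over $t$ gives

$$\mathbb E\|\nabla g-M^Tp\|^2\le20\kappa\sqrt{\beta\kappa}.\tag{B1}$$

Consider the unit vector

$$\Psi(x)=\bigotimes_{b=1}^B\left(\frac{|0\rangle\psi_b(x)+|1\rangle\phi_b(x)}{\sqrt2}\right)^{\otimes m},$$

which satisfies $\|\nabla\Psi\|\le mB\sqrt\kappa$. Let $O_t$ be the average of $|1\rangle\langle0|\otimes J_t+\text{h.c.}$ over the $m$ copies belonging to block $b$. Its expectation in $\Psi(x)$ is $p_t(x)$, and

$$\|(O_t-p_t(x))\Psi(x)\|^2\le\|H_t\|^2/m.\tag{B2}$$

**Step 2: one measurement for all gates.** Let $\rho=\mathbb E|\Psi\rangle\langle\Psi|$, with inverses taken on its support. The pretty good measurement defines

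$$q(x,x')=|\langle\Psi(x'),\rho^{-1/2}\Psi(x)\rangle|^2 .$$

This function integrates to one in each variable. It is therefore the density, relative to the product measure, of a coupling of two standard Gaussians.

Put $\rho_t=\mathbb E[p_t|\Psi\rangle\langle\Psi|]$. In Hilbert–Schmidt norm,

$$\mathbb E_q[p_t(x)p_t(x')]=\|\rho^{-1/4}\rho_t\rho^{-1/4}\|_{\rm HS}^2\ge2\,\mathrm{tr}(\rho_tO_t)-\|\rho^{1/4}O_t\rho^{1/4}\|_{\rm HS}^2\ge2\,\mathrm{tr}(\rho_tO_t)-\mathrm{tr}(\rho O_t^2).$$

Consequently $\mathbb E_q(p_t(x)-p_t(x'))^2\le2\,\mathbb E\|(O_t-p_t)\Psi\|^2$. Write $\Delta(x,x')=\|\nabla g(x)-\nabla g(x')\|^2$. By (B1) and (B2),

$$\mathbb E_q\Delta\le3\big(40\kappa\sqrt{\beta\kappa}+2\kappa/m\big)\le\delta^2/4$$

for suitable $B,m\le(\kappa/\delta)^{O(1)}$.

**Step 3: the measurement reveals little.** Apply the log-Sobolev inequality to $x\mapsto\langle\Psi(x'),\rho^{-1/2}\Psi(x)\rangle$ and average over $x'$. This gives

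$$\mathbb E_q\ln q\le2\,\mathbb E\|\nabla\Psi\|^2\le\mathcal I:=2m^2B^2\kappa .$$

**Step 4: a finite set.** Put $i(x)=\mathbb E_q[\ln q\mid x]\ge0$ and

$$\mathcal S_x=\{x':\Delta(x,x')\le2\,\mathbb E_q[\Delta\mid x]\}.$$

Given $x$, this set has probability at least $1/2$ under the coupling. By monotonicity of relative entropy, its Gaussian measure is at least $e^{-2i(x)}/4$.

Let $\theta=\delta^2/(16\kappa)$. By Markov's inequality, $i(x)\le\mathcal I/\theta$ except with probability $\theta$. Draw $\lceil4e^{2\mathcal I/\theta}/\theta\rceil$ independent Gaussian points, and let $\Lambda$ consist of the gradients at these points. When $i(x)\le\mathcal I/\theta$, all the points miss $\mathcal S_x$ with probability at most $e^{-1/\theta}\le\theta$.

Since $\Delta\le4\kappa$, the expected squared distance from $\nabla g(x)$ to $\Lambda$ is at most $\delta^2/2+8\kappa\theta=\delta^2$. Some draw achieves this bound. ∎

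## Appendix C: Approximation Results for Gradient Sampling

### 1. Hermite tensors are averages of sampled products

**Lemma 4.** *Let $g$ be an amplitude of action at most $\kappa$, with $\kappa\ge2$. Let $n\ge1$ and $0<\eta<1$, and put*

$$\nu=\sqrt{2n},\qquad\Theta=(3\nu)^{\lceil\log_2n\rceil},\qquad\delta=\frac{\eta}{6\Theta^2},\qquad\ell=\ln(\kappa/\delta).$$

*Run $\mathrm{Branch}_n(n,0)$ on $g$, using estimates of norm at most $\sqrt\kappa$ and bias at most $\delta$. There is a real function $\varphi$ of the output such that*

$$\big\|\mathbb E[g\,\mathrm{He}_n]-\mathbb E[\varphi\,X_1\otimes\cdots\otimes X_n]\big\|\le\eta,\qquad\|\varphi\|_2\le e^{Cn\ln^2(2n)\,\ell}.$$

*Proof.* Let $z$ be standard Gaussian. For $1\le a\le n$ define

$$T_a(y)=\mathbb E\big[g(y+\sqrt{a/n}\,z)\,\mathrm{He}_a(z)\big]=\frac{(a/n)^{a/2}}{\sqrt{a!}}\,\mathbb E\nabla^ag(y+\sqrt{a/n}\,z).$$

Then $\|T_a(y)\|\le1$, and the tensor to be approximated is $T_n(0)$.

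For $a\ge2$, split $a=b+c$ as in the procedure. Put $y'=y+\sqrt{c/n}\,z$ and $y''=y+\sqrt{b/n}\,z$. Gaussian integration by parts gives

$$T_a(y)=\sigma\,\mathbb E[T_b(y')\otimes\mathrm{He}_c(z)]=\sigma\,\mathbb E[\mathrm{He}_b(z)\otimes T_c(y'')],\tag{C1}$$

where $\sigma^{-2}=\binom ab(b/a)^b(c/a)^c$. This is the largest probability of a binomial law on $a+1$ points, so $\sigma\le\nu$. We view tensors of order $a$ as $d^b\times d^c$ matrices.

Let $\|\cdot\|_{(a)}$ be the $L^2$ norm for $y\sim N(0,(1-a/n)I)$. If $y$ has this law, then $y'$ and $y''$ have the corresponding laws for $b$ and $c$.

**Step 1: a dictionary bound.** Take $\Lambda$ from Lemma 3. For a tensor $h$ of order $a$, let

$$|h|_\Lambda=\max_{\lambda_i\in\Lambda}|\langle h,\lambda_1\otimes\cdots\otimes\lambda_a\rangle| .$$

We show by induction that, for all $h$ and $y$,

$$\langle h,T_a(y)\rangle\le A_a|h|_\Lambda+e_a(y)\|h\|,\tag{C2}$$

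where $\ln A_a=O(a\ln(2n)\,\ell)$ and $\|e_a\|_{(a)}\le(3\nu)^{\lceil\log_2a\rceil}\delta$.

For $a=1$, take $A_1=1$ and $e_1(y)=\mathbb E\,\mathrm{dist}(\nabla g(y+z/\sqrt n),\Lambda)$.

Now let $a\ge2$ and $\|h\|=1$. Let $\alpha$ and $\alpha'$ range over tensor products of $b$ and of $c$ elements of $\Lambda$, respectively. For every $\theta>0$ there is a splitting $h=h'+h''$ with

$$\|h'\|,\|h''\|\le1,\qquad\|\alpha^Th'\|\le\theta,\qquad\|h''\alpha'\|\le|h|_\Lambda/\theta\qquad\text{for all }\alpha,\alpha'.\tag{C3}$$

To construct it, put $\Gamma=\sum_\alpha\gamma_\alpha\alpha\alpha^T$ and minimize

$$\mathrm{tr}\,h^T(I+\Gamma)^{-1}h+\theta^2\sum_\alpha\gamma_\alpha$$

over $\gamma_\alpha\ge0$. Set $h'=(I+\Gamma)^{-1}h$ and $h''=\Gamma(I+\Gamma)^{-1}h$, which both have norm at most one. The partial derivatives at the minimum are nonnegative, and this says $\|\alpha^Th'\|\le\theta$. Comparison with $\gamma=0$ gives $\sum\gamma_\alpha\le\theta^{-2}$. Since $\Gamma^2(I+\Gamma)^{-2}\preceq\Gamma$,

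$$\|h''\alpha'\|^2\le\sum_\alpha\gamma_\alpha(\alpha^Th\alpha')^2\le|h|_\Lambda^2/\theta^2 .$$

This proves (C3).

Each $\alpha^Th'\,\mathrm{He}_c(z)$ is a polynomial of degree at most $c$ and $L^2$ norm at most $\theta$. There are at most $|\Lambda|^n$ of them. Hypercontractivity with $q=2+n\ln|\Lambda|$ gives

$$\mathbb E\,|h'\,\mathrm{He}_c(z)|_\Lambda\le|\Lambda|^{n/q}q^{c/2}\theta\le P^c\theta,$$

where $P=e\sqrt q$ and $\ln P=O(\ell)$. Also $\mathbb E\|h'\,\mathrm{He}_c\|^2\le1$. Use the first form of (C1), and apply the induction hypothesis to $h'\,\mathrm{He}_c(z)$ at the point $y'$. We obtain

$$\langle h',T_a(y)\rangle\le\nu A_bP^c\theta+\nu\big(\mathbb E\,e_b(y')^2\big)^{1/2}.$$

The second form gives, in the same way,

$$\langle h'',T_a(y)\rangle\le\nu A_cP^b|h|_\Lambda/\theta+\nu\big(\mathbb E\,e_c(y'')^2\big)^{1/2}.$$

Choose $\theta=\delta/(\nu A_bP^c)$. Then (C2) holds with

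$$A_a=\nu^2P^aA_bA_c/\delta,\qquad e_a(y)=\delta+\nu\big(\mathbb E\,e_b(y')^2\big)^{1/2}+\nu\big(\mathbb E\,e_c(y'')^2\big)^{1/2}.$$

Thus $\ln A_a\le\ln A_b+\ln A_c+O(a\ell)$ and $\|e_a\|_{(a)}\le\delta+\nu\|e_b\|_{(b)}+\nu\|e_c\|_{(c)}$. The recursion has depth $\lceil\log_2a\rceil$, which gives both claimed bounds.

**Step 2: low rank.** By convex duality, (C2) places $T_a(y)$ within $e_a(y)$ of a linear combination of products $\lambda_1\otimes\cdots\otimes\lambda_a$ whose absolute coefficients sum to at most $A_a$. That matrix has trace norm at most $A_a\kappa^{a/2}$.

Keeping the $r$ largest singular values of a matrix leaves a Euclidean error of at most its trace norm divided by $\sqrt{r+1}$. Hence $T_a(y)$ is within $e_a(y)+\delta$ of a matrix of rank at most

$$N_a=A_a^2\kappa^a/\delta^2 .$$

**Step 3: passing to the sampled gradients.** Let $Q_a(y)=\mathbb E[XX^T]$, where $X$ is the tensor product of the output of $\mathrm{Branch}_n(a,y)$. We construct a decomposition $T_a=\hat T_a+r_a$ such that

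$$\langle h,\hat T_a(y)\rangle^2\le R_a^2\langle h,Q_a(y)h\rangle\ \text{ for all }h,y,\qquad\|r_a\|_{(a)}\le6\Theta\delta\,(3\nu)^{\lceil\log_2a\rceil}.\tag{C4}$$

For $a=1$, take $\hat T_1=\mathbb EX/\sqrt n$ and $R_1=1$. The bias assumption gives $\|r_1(y)\|\le\delta$.

For $a\ge2$, fix $y$ and write $T=T_a(y)$. The two recursive calls are independent, so

$$Q_a(y)=Q'\otimes Q'',\qquad Q'=\mathbb EQ_b(y'),\qquad Q''=\mathbb EQ_c(y'').$$

Let $T'=\sigma\,\mathbb E[\hat T_b(y')\otimes\mathrm{He}_c(z)]$. Bessel's inequality gives

$$\|T-T'\|\le\nu\big(\mathbb E\|r_b(y')\|^2\big)^{1/2},\qquad T'T'^T\preceq\nu^2R_b^2Q' .$$

Let $\Pi'$ project onto the eigenspaces of $Q'$ with eigenvalue below $\theta'=\delta^2/(\nu^2R_b^2N_a)$. Then $\Pi'T'$ has operator norm at most $\delta/\sqrt{N_a}$. By Step 2, some projector $\Pi$ of rank at most $N_a$ satisfies $\|T(I-\Pi)\|\le e_a(y)+\delta$. Therefore

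$$\|\Pi'T\|\le\|\Pi'T'\Pi\|+\|T-T'\|+\|T(I-\Pi)\|\le2\delta+e_a(y)+\nu\big(\mathbb E\|r_b(y')\|^2\big)^{1/2}.$$

Define $\theta''$ and $\Pi''$ symmetrically. The analogous bound holds for $\|T\Pi''\|$.

Set $\hat T_a(y)=(I-\Pi')T(I-\Pi'')$. Its distance to $T$ is at most $\|\Pi'T\|+\|T\Pi''\|$, so

$$\|r_a\|_{(a)}\le6\Theta\delta+\nu\|r_b\|_{(b)}+\nu\|r_c\|_{(c)} .$$

This proves the error bound in (C4).

The tensor $\hat T_a(y)$ has norm at most one. It lies in the span of the eigenvectors of $Q'\otimes Q''$ with eigenvalue at least $\theta'\theta''$. The first part of (C4) follows with

$$R_a=(\theta'\theta'')^{-1/2}=\nu^2N_aR_bR_c/\delta^2 .$$

A node of size $a$ adds $O(a\ln(2n)\,\ell)$ to $\ln R$. Hence $\ln R_n=O(n\ln^2(2n)\,\ell)$.

At the root, $\|\cdot\|_{(n)}$ is the norm at $y=0$, so $\|r_n(0)\|\le6\Theta^2\delta=\eta$. Take $\varphi=\langle Q_n(0)^+\hat T_n(0),X\rangle$, where $+$ denotes the pseudoinverse. By (C4), $\hat T_n(0)$ lies in the range of $Q_n(0)$, $\mathbb E[\varphi X]=\hat T_n(0)$, and $\|\varphi\|_2\le R_n$. ∎

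### 2. Proof of Theorem 1

By Lemma 1 we may take $\kappa=2K$. Let $f_n$ be the Hermite component of $f$ of degree $n$. By (A1),

$$\sum_{n>12k}\|f_n\|_2^2\le\sum_{n>12k}\frac{\kappa^n}{n!}\le2^{-12k}\le\varepsilon^8 .$$

Fix $1\le n\le12k$ and apply Lemma 4 with $\eta=\varepsilon/(100k)$. The bias assumed in the theorem is small enough, and $\ell=O(\ln^2k+\ln(1/\varepsilon))$. Write

$$\mathcal B=k\ln^2k\,\big(\ln^2k+\ln(1/\varepsilon)\big).$$

With $Y=\sum_is_iX_i$, polarization gives

$$\langle X_1\otimes\cdots\otimes X_n,\mathrm{He}_n(x)\rangle=\mathbb E_s\Big[s_1\cdots s_n\frac{\|Y\|^n}{n!}\,\mathrm{he}_n\Big(\frac{Y\cdot x}{\|Y\|}\Big)\Big].$$

Terms with $Y=0$ vanish, and $\|Y\|^n/n!\le(e\sqrt\kappa)^n$. Thus $f_n$ is within $\eta$ of $\mathbb E[\varphi'\,\mathrm{he}_n(Y\cdot x/\|Y\|)]$, for a weight with $\|\varphi'\|_2\le R=e^{O(\mathcal B)}$.

Let $\chi_n$ be $\mathrm{he}_n$ times a piecewise linear cutoff, equal to one on $[-r,r]$ and to zero outside $[-r-1,r+1]$. Hölder's inequality and hypercontractivity give

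$$\|\mathrm{he}_n-\chi_n\|_2\le3^{n/2}(2e^{-r^2/2})^{1/4}\le\eta/R$$

for some $r\le k^{O(1)}$. Replacing $\mathrm{he}_n$ by $\chi_n$ therefore costs at most $\eta$ more.

Both $\chi_n$ and its derivative are bounded by $k^{O(k)}$. Write $\chi_n(t)=\int\hat\chi_n(\xi)e^{i\xi t}d\xi$. For a standard Cauchy variable $\xi$, this reads $\chi_n(t)=\mathbb E[\pi(1+\xi^2)\hat\chi_n(\xi)e^{i\xi t}]$. By Plancherel, the second moment of this weight is

$$\pi\int(1+\xi^2)|\hat\chi_n|^2d\xi=\frac12\int(\chi_n^2+\chi_n'^2)\,dt\le k^{O(k)} .$$

Now sum over $n$, including the constant $f_0$. Multiply the weights by $12k+1$ to account for the random choice of $n$. We obtain a random variable $\Phi$, defined jointly with the frequency $\omega$ of Algorithm 1, such that

$$\big\|f-\mathbb E[\Phi e^{i\omega\cdot x}]\big\|_2\le24k\eta+\varepsilon^4\le\varepsilon/2,\qquad\mathbb E|\Phi|^2\le e^{O(\mathcal B)} .$$

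Take $D$ independent copies and put $f_{\mathbf w}=\mathrm{Re}\,\frac1D\sum_i\Phi_ie^{i\omega_i\cdot x}$. Splitting the error into bias and variance gives

$$\mathbb E\big(\|f-f_{\mathbf w}\|_2^2+\|\mathbf w\|^2\big)\le\varepsilon^2/4+2\,\mathbb E|\Phi|^2/D .$$

This is at most $\varepsilon^2$ when $\ln D\ge C\mathcal B$. ∎

## Appendix D: Lower Bounds

### 1. Proof of Theorem 2

Let $N$ be the largest power of two not exceeding $1/\varepsilon$. Let $m$ be the largest even integer not exceeding $k/(24\ln k)$, and put $a^2=K/(4m)$. The input consists of $m$ independent standard Gaussian blocks $x^{(1)},\dots,x^{(m)}\in\mathbb R^N$, with coordinates indexed by bit strings.

Let $F$ be the orthogonal Walsh–Hadamard matrix and $|+\rangle$ the uniform superposition. Define

$$z^{(l)}=Fx^{(l)},\qquad E_l=\mathrm{diag}_j\big(e^{iaz^{(l)}_j}\big),\qquad g=\langle+|E_mFE_{m-1}\cdots FE_1|+\rangle .$$

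We have $E_l=\prod_s\exp(iax^{(l)}_sZ^s/\sqrt N)$, where the $Z^s$ are the diagonal Pauli strings. A Hadamard test makes $\mathrm{Re}\,g$ and $\mathrm{Im}\,g$ quantum models. Each controlled gate is a product of two Pauli rotations. Every coordinate of every frequency has modulus at most $2a/\sqrt N$, so the phase variance is at most $4a^2m=K$.

Put $\sigma^2=1-e^{-a^2}$ and $\chi(t)=(e^{iat}-e^{-a^2/2})/\sigma$. The products $\prod_l\chi(z^{(l)}_{j_l})$ are orthonormal. Arrange the coefficients of a function on these products as a matrix, with rows $(j_1,j_3,\dots)$ and columns $(j_2,j_4,\dots)$. An exponential $e^{i\omega\cdot x}$ factorizes over the blocks, so its matrix has rank at most one.

The matrix of $g$ has entries

$$\sigma^mN^{-(m+1)/2}(-1)^{j_1\cdot j_2+\cdots+j_{m-1}\cdot j_m}.$$

The map $(j_1,j_3,\dots,j_{m-1})\mapsto(j_1+j_3,j_3+j_5,\dots,j_{m-1})$ is a bijection. This matrix is therefore a multiple of a Hadamard matrix of order $N^{m/2}$. Its singular values are equal, and their squares sum to $\sigma^{2m}/N$.

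We next check that $\sigma^{2m}\ge\sqrt\varepsilon$.

- If $K\ge k/3$, then $a^2\ge2\ln k$, and $\sigma^{2m}\ge(1-k^{-2})^m\ge1/2$.
- Otherwise $\ln(1/\varepsilon)\ge k/3$. Since $\sigma^2\ge1/(8m)\ge1/k$, we get $\sigma^{2m}\ge e^{-k/24}\ge\sqrt\varepsilon$.

Hence $\sigma^{2m}/N\ge\varepsilon^{3/2}>4\varepsilon^2$.

Suppose both $\mathrm{Re}\,g$ and $\mathrm{Im}\,g$ had $\varepsilon$-approximations with $D\le N^{m/2}/8$ frequencies. Then $g$ would be within squared distance $2\varepsilon^2$ of a combination of at most $N^{m/2}/2$ exponentials. By Bessel's inequality and the Eckart–Young theorem, that squared distance is at least $\sigma^{2m}/(2N)>2\varepsilon^2$, a contradiction.

One of the two models thus needs $D>N^{m/2}/8$. This is the stated bound for large $k$. ∎

### 2. Proof of Proposition 1

For $s\in\{\pm1\}^d$, GHZ-type states give the models $\cos(s\cdot x)$ and $\sin(s\cdot x)$. Let $\Gamma$ be the average over $s$ of the projectors onto $e^{is\cdot x}$ in $L^2$. It is the $d$-th tensor power of an operator with eigenvalues $q$ and $1-q$, where

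$$q=\mathbb E\sin^2x_1=\tfrac12(1-e^{-2K/d})\in[0.43K/d,\ K/d].$$

The eigenvalues of $\Gamma$ are thus the probabilities of strings of $d$ independent Bernoulli($q$) bits. By the Chernoff bound, strings of weight at most $qd/2$ have total probability at most $e^{-qd/8}\le1/4$. Every other string has probability at most $q^{qd/2}\le(K/d)^{K/5}$.

A projector $\Pi$ of the stated rank therefore satisfies $\mathrm{tr}\,\Pi\Gamma\le1/2$. The squared errors for the cosine and the sine sum to at least $1/2$ on average over $s$. Average also over the random space, and choose the worst model. ∎

## Appendix E: Proof of Theorem 3

### 1. Weak encodings

**Lemma 5.** *For $\mu$ of type (P), an amplitude $g$ of action at most $1/4$ is within $\varepsilon$ of a Fourier model with $\ln D\le\ln^C(1/\varepsilon)$.*

*Proof.* Put $n=\lceil\log_2(1/\varepsilon)\rceil+1$ and $\tau=\varepsilon/(10n)$. Write $g(x)=G(Mx)$, where $G$ is a function of the gate variables $y$.

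Fix $y$ and $1\le j\le n$. The function $z\mapsto G(y+\sqrt\tau z)$ is an amplitude of action at most $2$. Its $j$-th Hermite tensor is $\tau^{j/2}\,\mathbb E\nabla^jG(y+\sqrt\tau z)/\sqrt{j!}$. The Laplacian of $\nabla^jG$ has norm at most $\sum_t\|H_t\|^2\le1$. The heat equation then gives

$$\|\mathbb E\nabla^jG(y+\sqrt\tau z)-\nabla^jG(y)\|\le\tau .$$

Let $\mathcal P_j$ be the convex hull of the tensor products of $j$ vectors of norm at most one. Apply Lemma 4 with exact gradients and $\eta=\tau^{1+j/2}/\sqrt{j!}$. It places $\nabla^jG(y)$ within $2\tau$ of $A\mathcal P_j$, where $A=\exp(n^{O(1)})$ does not depend on $y$.

This property survives applying $(M^T)^{\otimes j}$ and averaging. It therefore holds for $T_j=\mathbb E_\mu\nabla^jg$. Sample $\lceil A^2/\tau^2\rceil$ terms of the convex combination, which adds at most $\tau$ to the error for some draw. The factors of the sampled terms, over all $j\le n$, span a subspace $\mathcal E$ of dimension $r\le\exp(n^{O(1)})$. The projection $T_j'$ of $T_j$ onto $\mathcal E^{\otimes j}$ is symmetric and satisfies $\|T_j-T'_j\|\le3\tau$.

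There is a polynomial $p$ of degree at most $n$ in the coordinates of $\mathcal E$ with $\mathbb Ep=\mathbb Eg$ and $\mathbb E\nabla^jp=T'_j$ for $1\le j\le n$. Indeed, these equations are triangular in the homogeneous parts of $p$. Iterating the Poincaré inequality gives

$$\|g-p\|_2^2\le\sum_{j=1}^n\|T_j-T_j'\|^2+\|\nabla^{n+1}g\|_2^2\le9n\tau^2+4^{-n-1}\le\varepsilon^2/4 .$$

In $p$, replace each coordinate $t$ of $\mathcal E$ by $(e^{i\theta t}-1)/(i\theta)$, and take the real part. The result has at most $(r+1)^n$ frequencies. It converges to $p$ in $L^2(\mu)$ as $\theta\to0$, because a Poincaré measure has moments of all orders. ∎

### 2. Reduction to weak encodings

Cut a chain of action at most $\kappa$ into blocks $V_1,\dots,V_B$ of action at most $\beta=2\kappa/B$, with $B\ge2$. Put $\bar V_b=\mathbb E_\mu V_b$ and $A_b=V_b-\bar V_b$, and define

$$\psi_\zeta=(\bar V_B+\zeta A_B)\cdots(\bar V_1+\zeta A_1)u .$$

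The original state is $\psi_1$. We first bound $\psi_\zeta$ on the circle $|\zeta|=2$.

Call a chain a *variant* of $V_b$ if it has the same encoding gates and arbitrary contractions $W_t$. Let $\mathcal N_b$ be the supremum of $\|Y_b\cdots Y_1u\|_2$, where $|\zeta|=2$ and each $Y_i$ is either $\bar V_i+\zeta A_i$ or a variant of $V_i$.

Differentiating such a vector $\psi$ in $y_t$ gives another one, multiplied by a scalar of modulus at most $2\|H_t\|$. Hence

$$\|\nabla^j\psi\|_2\le(4\kappa)^{j/2}\mathcal N_b .$$

Moreover $\mathcal N_0=1$ and $\mathcal N_{b+1}\le\mathcal N_b+2\sup_\psi\|A_{b+1}\psi\|_2$. Lemma 2 now gives two bounds.

- For type (L), $\mathcal N_{b+1}\le(1+6(\beta\kappa)^{1/4})\mathcal N_b$, so $\mathcal N_B\le\exp(8\sqrt\kappa\,B^{3/4})$.
- For type (P) with $\kappa=1/16$, $\mathcal N_{b+1}\le(1+8\sqrt\beta)\mathcal N_b$, so $\mathcal N_B\le\exp(3\sqrt B)$.

By Cauchy's estimate, the coefficient of $\zeta^j$ in $\psi_\zeta$ has $L^2$ norm at most $2^{-j}\mathcal N_B$. Discard the degrees above $s$, set $\zeta=1$, and expand each remaining $A_b$ as $V_b-\bar V_b$. Each $\bar V_b$ is a constant contraction. We conclude:

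$(\ast)$ *The state $\psi_1$ is within $2^{1-s}\mathcal N_B$ of a signed sum of at most $3^B$ states, each of action at most $s\beta$.*

**Type (L).** Take $\kappa=2K$ and $s=B/(8\kappa)$, so that $s\beta=1/4$. The error in $(\ast)$ is at most $\varepsilon/2$ for some $B\le k^{O(1)}$. Apply Lemma 5 to each resulting amplitude, with accuracy $3^{-B}\varepsilon/2$. The total number of frequencies satisfies $\ln D\le k^{O(1)}$.

**Type (P).** Take $\kappa=1/16$ and $s=B/4$. For $\varepsilon'\le1/2$, some $B=O(\ln(1/\varepsilon'))$ makes the error in $(\ast)$ at most $\varepsilon'$. So a state of action at most $1/16$ is within $\varepsilon'$ of a signed sum of $(1/\varepsilon')^{O(1)}$ states of action at most $1/32$.

Cut the chain of $f$ into $Q=\lceil128K\rceil$ segments of action at most $1/32$, and process them in order. Suppose the current approximation is a signed sum of $n_i$ states of action at most $1/32$, starting from $n_0=1$.

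Apply the next segment. It is a contraction, so the accumulated error does not increase. Each term is now a state of action at most $1/16$; the condition $\|M\|\le1$ persists because splitting and deleting gates never increases $M^TM$. Reduce each term as above, with $\varepsilon'=\varepsilon/(2Qn_i)$.

The total error is at most $\varepsilon/2$, and $n_{i+1}\le(2Qn_i/\varepsilon)^{O(1)}$. Hence $\ln n_Q\le e^{O(K)}\ln(1/\varepsilon)$. Apply Lemma 5 to each of the final amplitudes, with accuracy $\varepsilon/(2n_Q)$. This gives $\ln D\le(2^K\ln(1/\varepsilon))^{O(1)}$. ∎
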